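# A SPLITTING METHOD FOR TWO NONLINEAR OPERATORS WITH UNBOUNDED STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Dong's projection type splitting method for the sum of a Lipschitz continuous monotone operator $F$ and a maximal monotone operator $B$ in a Hilbert space, assuming that the projection set $X$ contains a solution. The known convergence theorem requires summable increments of the step sizes $\alpha_k$, which are therefore bounded. We prove weak convergence for $\alpha_k=O(\log k)$ when $\mathrm{dom}B\subset X$. This order is optimal: for every $h_k\to\infty$, weak convergence fails on some problem with $\alpha_k=O(h_k\log k)$. For an arbitrary projection set, $\alpha_k=O(\log\log k)$ suffices. In finite dimensions $\sum\alpha_k^{-2}=\infty$ suffices, and this condition is also optimal.

**Key words** monotone inclusion, splitting method, projection method, unbounded step sizes, weak convergence.

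**AMS subject classifications** 47H05, 47J25, 90C33, 49J40

## 1 Introduction

Let $H$ be a real Hilbert space. We look for $x\in H$ with

$$0\in T(x):=F(x)+B(x). \tag{1}$$

Throughout, $B$ is maximal monotone, $X$ is a closed convex set that meets $T^{-1}(0)$, and $F$ is monotone and $l$-Lipschitz on $\mathrm{dom}B\cup X$.

Dong [2] extended the projection type methods of Solodov and Tseng [8] and Sun [9] to (1). His step size test involves only the inner product $\langle x-y,F(x)-F(y)\rangle$, and the step size may grow by a factor $1+\delta_k$ at iteration $k$. Theorem 2.1 of [2] gives weak convergence when $\{\delta_k\}$ is non-increasing and summable. If $F$ is linear and skew, as in primal-dual formulations of convex programs, the test never rejects a step. Summability is then the only restraint on the step sizes.

We determine how fast the step sizes may grow. The algorithm and the assumptions on $F$ and $B$ are unchanged.

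- If $\mathrm{dom}B\subset X$, for instance if $X=H$, the iterates converge weakly whenever $\alpha_k=O(\log k)$. No larger order of growth can be allowed, even for $X=H$.
- For arbitrary $X$, they converge weakly whenever $\alpha_k=O(\log\log k)$. This case alone contains the theorem of [2]. We do not know whether this order is optimal.
- If $\sum\alpha_k^{-2}=\infty$, the iterates of smallest residual converge weakly, and in finite dimensions the whole sequence converges. This condition cannot be weakened.

These statements concern the range of admissible step sizes. We do not claim that larger steps give faster convergence.

The analyses of this kind of test that we know of, including [2,4,8,9], use bounded step sizes. Tseng's method [11] and recent adaptive methods such as [10] bound $\alpha\|F(x)-F(y)\|$ by a fraction of $\|x-y\|$. Under that stronger test, the angle between $x-y$ and the search direction stays away from a right angle. The general frameworks [3,7] also rest on such a bound. In Dong's method with $\alpha_k\to\infty$, this angle can tend to a right angle.

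The usual argument therefore breaks down. The Fejér inequality gives only $\sum\|x^k-J(x^k,\alpha_k)\|^2/\alpha_k^2<\infty$, which does not force the residual to vanish. We show instead that one large residual forces a sizeable decrease of the distance to a solution over the preceding iterations. To do so we compare the iterates with exact proximal sequences, a classical device in the theory of evolution equations (see [6]). Square summability conditions for proximal steps, and the role of the plane rotation in them, go back to Brézis and Lions [1].

NOTATION. $P_X$ and $N_X$ denote the projection onto $X$ and the normal cone to $X$. We write

$$J(x,\alpha)=(I+\alpha B)^{-1}(x-\alpha F(x)),\qquad A_k=\alpha_{-1}\prod_{i=0}^k(1+\delta_i).$$

## 2 Method and its convergence

The following is the method of [2], with no restriction on $\{\delta_k\}$. Every iterate after the first lies in $X$, so we also take $x^0\in X$.

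**Algorithm 1**

Step 0. Choose $\alpha_{-1}>0$, numbers $\delta_k\ge0$, $\rho,\beta\in(0,1)$, $\theta\in(0,2)$ and $x^0\in X$. Set $k:=0$.

Step 1. Let $\alpha_k$ be the largest of $\alpha_{k-1}(1+\delta_k),\alpha_{k-1},\alpha_{k-1}\beta,\alpha_{k-1}\beta^2,\dots$ for which $y^k=J(x^k,\alpha_k)$ satisfies

$$\alpha_k\langle x^k-y^k,F(x^k)-F(y^k)\rangle\le(1-\rho)\|x^k-y^k\|^2. \tag{2}$$

Stop if $x^k=y^k$.

Step 2. With $d^k=x^k-y^k-\alpha_k(F(x^k)-F(y^k))$, set

$$\gamma_k=\rho\theta\|x^k-y^k\|^2/\|d^k\|^2,\qquad x^{k+1}=P_X[x^k-\gamma_kd^k]. \tag{3}$$

Set $k:=k+1$ and return to Step 1.

If the method stops, then $x^k$ solves (1), so we assume that it does not. Let $\hat x^k$ be the first of $x^0,\dots,x^k$ at which $\|x^i-y^i\|$ is smallest.

Since $\alpha_k\le A_k$, the conditions below can be enforced through $\delta_k$. For example, $\delta_k=1/((k+2)\log(k+2))$ gives $A_k=O(\log k)$, and $\delta_k=1/(2k+2)$ gives $A_k=O(\sqrt k)$.

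**Theorem 2.1** Under the assumptions stated after (1), Algorithm 1 has the following properties.

(a) $\alpha_k$ is well defined, and $\bar\alpha:=\min\{\alpha_{-1},\beta(1-\rho)/l\}\le\alpha_k\le A_k$.

(b) If $\sum\alpha_k^{-2}=\infty$, then $\{\hat x^k\}$ converges weakly to a point of $X\cap T^{-1}(0)$. If also $\dim H<\infty$, then $\{x^k\}$ converges to that point.

(c) If $\mathrm{dom}B\subset X$ and $\alpha_k=O(\log k)$, then $\{x^k\}$ converges weakly to a point of $X\cap T^{-1}(0)$.

(d) The conclusion of (c) holds for every $X$ if $\alpha_k=O(\log\log k)$.

**Proof.** *Part (a).* Every trial value at most $(1-\rho)/l$ passes (2). If $\alpha_k<\alpha_{k-1}$, then $\alpha_k/\beta$ was rejected, so $\alpha_k>\beta(1-\rho)/l$. Induction gives (a).

*Part (b).* Put

$$e^k=x^k-y^k,\quad E_k=\|e^k\|,\quad v^k=d^k/\alpha_k,\quad\lambda_k=\alpha_k\gamma_k,\quad L=1+l+1/\bar\alpha.$$

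Then $v^k\in T(y^k)$ and $x^{k+1}=P_X[x^k-\lambda_kv^k]$. By (2) and (3),

$$\langle v^k,e^k\rangle\ge\rho E_k^2/\alpha_k=\lambda_k\|v^k\|^2/\theta. \tag{4}$$

Consequently

$$\rho E_k/\alpha_k\le\|v^k\|\le(L-1)E_k,\qquad \frac{\rho\theta}{L^2\alpha_k}\le\lambda_k\le\frac{\theta\alpha_k}{\rho}. \tag{5}$$

For $x^*\in X\cap T^{-1}(0)$, monotonicity gives $\langle v^k,y^k-x^*\rangle\ge0$. Hence, by (4),

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\rho(2-\theta)\lambda_kE_k^2/\alpha_k.$$

So $\{x^k\}$ is Fejér monotone with respect to $X\cap T^{-1}(0)$, and

$$\sum\lambda_kE_k^2/\alpha_k<\infty,\qquad\sum E_k^2/\alpha_k^2<\infty. \tag{6}$$

The operator $T$ is maximal monotone. Indeed, extend $F$ by continuity to the closure of $\mathrm{dom}B$. For $0<s<1/l$ and $u\in H$, the map $x\mapsto(I+sB)^{-1}(u-sF(x))$ is a contraction of this closure. Thus $I+sT$ is onto, and Minty's theorem applies.

The map $G=I-(I+T)^{-1}$ is firmly nonexpansive. It satisfies $G(z)\in T(z-G(z))$, and $\|G(z)\|\le\|w\|$ for every $w\in T(z)$. In particular

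$$\|G(x^k)\|\le E_k+\|v^k\|\le LE_k. \tag{7}$$

If $G(x^k)\to0$ along a subsequence, all weak cluster points of that subsequence lie in $X\cap T^{-1}(0)$, because the graph of $T$ is weak-strong sequentially closed. By Opial's lemma the subsequence converges weakly.

If $\sum\alpha_k^{-2}=\infty$, then (6) gives $\liminf E_k=0$. So $G(\hat x^k)\to0$, and $\{\hat x^k\}$ converges weakly. In finite dimensions, Fejér monotonicity then gives convergence of $\{x^k\}$.

*Preparation for (c) and (d).* It suffices to prove $G(x^k)\to0$. Suppose instead that $\|G(x^k)\|\ge\epsilon>0$ for infinitely many $k$, and consider large $k$ of this kind. Put $W_k=\sum_{i<k}\lambda_iE_i^2$. By (6) and Kronecker's lemma,

$$W_k=o(\log k)\ \text{ in case (c)},\qquad W_k=o(\log\log k)\ \text{ in case (d)}. \tag{8}$$

By (5) and (6), a fixed multiple $\Lambda$ of $\log k$ satisfies $1/\Lambda\le\lambda_i\le\Lambda$ and $E_i\le\Lambda$ for all $i<k$.

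We need one comparison inequality. Let $\mu\in\{0,1\}$, $z^+\in X$, $w\in T(z^+-\mu w)$, $g-w\in N_X(z^+)$ and $z=z^++\lambda_ig$. Then

$$\|x^{i+1}-z^+\|^2\le\|x^i-z\|^2+2\lambda_i\big(LE_i\|w\|-\mu\|w\|^2\big). \tag{9}$$

To see this, note that $\langle v^i-w,y^i-z^++\mu w\rangle\ge0$ and $\langle g-w,x^i-z^+\rangle\le0$. These give

$$\langle v^i,x^i-z^+\rangle\ge\langle g,x^i-z^+\rangle+\langle v^i,e^i\rangle-LE_i\|w\|+\mu\|w\|^2.$$

Insert this in the expansion of $\|x^i-\lambda_iv^i-z^+\|^2$, which bounds the left side of (9). Then use $\lambda_i\|v^i\|^2\le2\langle v^i,e^i\rangle$ and $\|x^i-z^+\|^2-2\lambda_i\langle g,x^i-z^+\rangle\le\|x^i-z\|^2$.

*Part (c).* Fix $j<k$. Set $z^j=y^j$ and $g^{j-1}=v^j$, and for $i\ge j$ let

$$z^{i+1}=(I+\lambda_iT)^{-1}z^i,\qquad g^i=(z^i-z^{i+1})/\lambda_i\in T(z^{i+1}).$$

All $z^i$ lie in $\mathrm{dom}B\subset X$. Monotonicity gives $\langle g^{i-1}-g^i,g^i\rangle\ge0$, so $\|g^i\|\le\|v^j\|\le LE_j$.

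Put $S_j=\sum_{i=j}^{k-1}\lambda_iE_i$ and $S_k=0$. Summing (9) with $\mu=0$ and $w=g^i$ yields $\|x^k-z^k\|^2\le E_j^2+2L^2E_jS_j$. Since $\|G(x^k)\|\le\|g^{k-1}\|+\|x^k-z^k\|$, we obtain

$$\epsilon^2\le4L^2E_j(E_j+S_j).$$

With $c=\min\{1,\epsilon^2/(4L^2)\}$, it follows that

$$E_j(1+S_j)\ge c\qquad(0\le j<k).$$

Multiplying by $\lambda_j$ and summing gives $S_0(1+S_0)\ge ck/\Lambda$. Also $S_j-S_{j+1}\le\Lambda^2$. Therefore

$$W_k=\sum_{j<k}E_j(S_j-S_{j+1})\ge c\sum_{j<k}\frac{S_j-S_{j+1}}{1+\Lambda^2+S_{j+1}}\ge c\log\Big(1+\frac{S_0}{1+\Lambda^2}\Big)\ge\frac c3\log k$$

for large $k$. This contradicts (8).

*Part (d).* Let $n\ge\Lambda$ be an even integer with $n^{15}\le k$, and put

$$\eta=\sum_{n<k-i\le n^{15}}\lambda_iE_i^2.$$

We claim that $\eta\ge\min\{1,(\epsilon/(6L))^4\}$. Assume $\eta\le1$. Some $j$ with $n^{15}/2<k-j\le n^{15}$ has $E_j^2\le2\eta n^{-14}$.

The operator $G+N_X$ is maximal monotone. Set $z^j=x^j$ and $g^{j-1}=w^{j-1}=G(x^j)$, and for $i\ge j$ let

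$$z^{i+1}=(I+\lambda_i(G+N_X))^{-1}z^i,\quad g^i=(z^i-z^{i+1})/\lambda_i,\quad w^i=G(z^{i+1}).$$

Firm nonexpansiveness of $G$ gives $\lambda_i\langle g^{i-1}-g^i,g^i\rangle\ge\|w^i-w^{i-1}\|^2$. Hence, using (7),

$$\sum_{i=j}^{k-1}\|w^i-w^{i-1}\|^2/\lambda_i\le\|G(x^j)\|^2\le2L^2\eta n^{-14}. \tag{10}$$

Sum (9) with $\mu=1$ over $j\le i<k-n$, using $2LE_i\|w^i\|\le L^2E_i^2+\|w^i\|^2$. This gives

$$\|x^{k-n}-z^{k-n}\|^2+\sum_{j\le i<k-n}\lambda_i\|w^i\|^2\le L^2\eta.$$

So some $i_0$ with $n^7/2<k-i_0\le n^7$ has $\|w^{i_0}\|^2\le2L^2\eta n^{-6}$. By (10) and the Cauchy–Schwarz inequality, $\|w^i-w^{i_0}\|^2\le2L^2\eta n^{-6}$ for $i_0\le i<k$. Thus $\|w^i\|\le3L\sqrt\eta\,n^{-3}$ for these $i$.

Applying (9) to the last $n$ steps now gives $\|x^k-z^k\|^2\le L^2\eta+6L^2\sqrt\eta$. Hence

$$\epsilon\le\|w^{k-1}\|+\|x^k-z^k\|\le6L\eta^{1/4},$$

which proves the claim.

Let $n_0$ be the least even integer with $n_0\ge\Lambda$, and apply the claim to $n=n_0,n_0^{15},n_0^{15^2},\dots$. The corresponding index ranges are disjoint, and their number is asymptotic to $\log\log k/\log15$. This contradicts (8). ∎

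## 3 Sharpness of the step size conditions

We now show that the conditions in parts (b) and (c) are optimal.

**Theorem 3.1** Fix $\alpha_{-1},\rho,\beta,\theta$, and take $X=H$.

(a) If $\sum A_k^{-2}<\infty$, there is a problem (1) in $R^2$ with a unique solution from which the iterates stay bounded away, for every other starting point.

(b) Let $h_k\to\infty$. There are a non-increasing sequence $\{\delta_k\}$ with $A_k=O(h_k\log k)$, a separable Hilbert space $H$, a globally Lipschitz monotone $F$, a maximal monotone $B$ with $0\in T(0)$, and a starting point for which $\{x^k\}$ does not converge weakly.

Together with Theorem 2.1(b), part (a) shows that the method converges to a solution on all finite-dimensional problems if and only if $\sum A_k^{-2}=\infty$.

For part (b) we prescribe the iterates and then fit $F$ and $B$ to them. The squared norm of the iterate is passed back and forth, with summable loss, between a travelling wave and a second component of norm $\omega$. One coordinate of the iterate follows $\omega$ and so has no limit.

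We need two lemmas. The first adapts Minty's correspondence between monotone and nonexpansive maps [5].

**Lemma 3.2** Let $M$ be a bounded linear operator on $H$. Let $Z\subset H$ and $r:Z\to H$ satisfy

$$\langle M(x-y)+r(x)-r(y),x-y\rangle\ge\|r(x)-r(y)\|^2\qquad(x,y\in Z). \tag{11}$$

Then $M+r$ extends to a monotone Lipschitz map on $H$.

**Proof.** Put $\mu=1+2\|M\|$. Then $|x|^2=\mu^2\|x\|^2+2\mu\langle Mx,x\rangle$ defines an equivalent Hilbert norm. The map $r-\mu I$ is nonexpansive from $|\cdot|$ to $\|\cdot\|$ exactly when (11) holds with its right side divided by $2\mu$. By the Kirszbraun–Valentine theorem [12], a nonexpansive map from a subset of a Hilbert space to a Hilbert space extends nonexpansively to the whole space. The resulting extension of $M+r$ is Lipschitz and monotone. ∎

We fix some data for the second lemma. Since $\theta<2$ and $\rho<1$, there is $\kappa>0$ with

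$$5/\theta<\kappa+5/2<5/(\rho\theta). \tag{12}$$

Choose a smooth concave increasing function $u$ with $u\to\infty$, $\dot u,\ddot u\to0$ and $e^{u(k)}\le h_k$ for large $k$. A mollified piecewise linear function with sparse nodes will do. Put

$$\lambda(t)=e^{-u(t)}/\log t,\qquad\text{so that }\ \lambda(t)\log t\to0.$$

Let $\varepsilon>0$ be small. We use only times so large that $\lambda\le\varepsilon$ and $|\dot\lambda|+|\ddot\lambda|\le\varepsilon\lambda$. Implied constants below are independent of $\varepsilon$ and of time. We write $f=O_*(g)$ when $f,\dot f,\ddot f$ are all $O(g)$, and we set

$$\bar f(t)=\int_0^1f(t+s\lambda(t))\,ds,\qquad Df(t)=\frac{f(t+\lambda(t))-f(t)}{\lambda(t)}.$$

Thus $Df$ is the average of $\dot f$. For two times $t,\tau$ we write $\Delta f=f(t)-f(\tau)$ and $\Delta t=t-\tau$.

Finally, fix a nonnegative $\xi_0\in C_c^\infty(-2,2)$ with $\|\xi_0\|=\|\xi_0'\|=1$ in $L^2=L^2(R)$, and let $\xi(t)=\xi_0(\cdot-t)$. Then $\langle\xi,\dot\xi\rangle=0$. Both $\|\Delta\xi\|$ and $\|\Delta\dot\xi\|$ are at least a constant times $\min\{1,|\Delta t|\}$.

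**Lemma 3.3** For small $\varepsilon$ there are smooth curves $p,q$ in a separable Hilbert space $H_0$ and a smooth function $0<\omega\le1$, defined for all large $t$, such that:

(i) $\dot p$, $p-q$ and $\dot\omega$ are $O_*(\varepsilon\omega)$;

(ii) $\langle\dot p,p-q\rangle+\omega\dot\omega=-(\kappa+O(\varepsilon))\lambda\omega^2$;

(iii) the pairs $(\bar q(t),-Dp(t))$, together with $(0,0)$, form a monotone set;

(iv) $\liminf\omega=0<\limsup\omega$.

**Proof.** Let $H_0=\ell^2(L^2)\times L^2$, $p=(p_1,\zeta)$ and $q=(q_1,-\dot\zeta)$. Time is divided into cycles. During the $n$-th cycle, $p_1$ and $q_1$ lie in the $n$-th copy of $L^2$, and we put $\nu=2^{-n}\varepsilon$. Implied constants do not depend on $n$. All cutoff functions take values in $[0,1]$ and change only on unit intervals, where they follow one fixed smooth step that is constant near its ends.

Choose $\Phi\in C_c^\infty(R)$ such that $\|\Phi'\|=1$ and the negative part of $\Phi'$ has norm at most $\nu^2$. It is enough that $\Phi$ rise quickly and descend slowly. For a positive function $\mu(t)$ and $\Psi\in C_c^\infty(R)$, put $U_\Psi(t)=\mu^{1/2}\Psi(\mu(\cdot-t))$. With $\partial$ the space derivative and $\Psi^\sharp(s)=\Psi(s)/2+s\Psi'(s)$, we have

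$$\|U_\Psi\|=\|\Psi\|,\qquad\partial U_\Psi=\mu U_{\Psi'},\qquad\dot U_\Psi=-\mu U_{\Psi'}+(\dot\mu/\mu)U_{\Psi^\sharp}. \tag{13}$$

We shall define scalar functions $m,w,\chi,\mu$ and take

$$p_1=mU_{\Phi'},\qquad\zeta=\chi w\xi,\qquad\omega=w\sqrt{1-\chi^2}.$$

The cycle starts at a time $t_*$ with $\lambda(t_*)\le\nu^5$, $m(t_*)=0$ and $3/4\le w(t_*)\le1$. The first cycle starts with $w=1$. Each cycle has a small parameter $\eta$ and a large parameter $N$, chosen below, and consists of three stages.

*Stage 1*, on $[t_*,t_*+N]$. Let $\chi/\nu^2$ be a cutoff that rises on the first unit interval and falls on the last. Let $\chi_1$ be a cutoff that rises on $[t_*+8,t_*+9]$ and falls on $[t_*+N-9,t_*+N-8]$. Let $g$ be the small root of

$$g=\kappa\lambda+\chi^2+(\dot\chi-g\chi)^2.$$

Then $0<g=O_*(\nu^4)$, and $\nu^4\le g\le\nu^4(1+O(\nu))$ where $\chi=\nu^2$. Define

$$\dot w=-gw,\qquad(m+\nu)\dot m=\nu^4\chi_1w^2,\qquad q_1=p_1.$$

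The function $\mu$ is a constant, specified in Stage 2.

We have $\dot m=O_*(\nu^3w^2)$. The sum $m^2+w^2$ does not increase, since $m\dot m\le gw^2$. It decreases by only $O(\nu)$ in total, because

$$(m+\nu)^2-\nu^2=2\int\nu^4\chi_1w^2=2\int gw^2-O(\nu)$$

at the end of the stage. Also $w(t_*+N)\to0$ as $N\to\infty$. Finally $\|\dot\zeta\|^2=(g-\kappa\lambda)w^2$, so the left side of (ii) equals $\|\dot\zeta\|^2+w\dot w=-\kappa\lambda w^2$.

In the other two stages we take $\chi=0$ and

$$m=R\cos\psi,\quad w=R\sin\psi,\quad\dot R=-\kappa\lambda R\sin^2\psi,\quad q_1=-\frac d{dt}\Big(\frac m\mu U_\Phi\Big).$$

Then $\dot p_1=-\partial q_1$, so $\langle\dot p_1,q_1\rangle=0$. The left side of (ii) is $m\dot m+w\dot w=-\kappa\lambda w^2$.

*Stage 2*, of unit length. Let $\dot\psi=-\kappa\lambda\chi_2\sin\psi\cos\psi$, where the cutoff $\chi_2$ falls from 1 to 0. While $\chi_2=1$, this says $\dot m=0$ and $\dot w=-\kappa\lambda w$, as at the end of Stage 1. Let $\psi_*$ be the final value of $\psi$. We take $\mu=\eta\psi_*$ in Stages 1 and 2.

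*Stage 3.* Let $\dot\psi=\eta^2\chi_3\psi^3$ and $\mu=\eta\psi$, where the cutoff $\chi_3$ rises on the first unit interval and falls on the last. Choose the length $\ell$ of the stage so that $\psi$ ends at $\pi/2$. Near the end we have $p=q=0$ and $\dot w=-\kappa\lambda w$, as at the start of a cycle. Thus all the pieces join smoothly.

*Choice of parameters.* At time $s$ before the end of Stage 3, $\psi^{-2}\ge4/\pi^2+2\eta^2(s-2)_+$. Treating the two halves of that stage separately gives

$$\int_{\text{Stages 2, 3}}\lambda\psi^2\,dt\le C_\eta\big(\lambda(t_*+N)+\lambda(\ell/2)\log\ell\big).$$

For fixed $\eta$ this tends to 0 as $N\to\infty$, because $\ell\to\infty$ and $\lambda(t)\log t\to0$. Take $N$ so large that the integral is at most $\nu$, that $w(t_*+N)\le1/n$, and that $\lambda(t_*+N)\le\min\{\eta^2,(\nu/2)^5\}$.

Then $m^2+w^2$ loses $O(\nu)$ in this cycle and $O(\varepsilon)$ over all cycles. So $1/2\le R\le1$, the next cycle can start, and (iv) holds. We have already checked (ii).

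In Stages 2 and 3, $w$ is comparable to $\psi$ and $\mu$ to $\eta\psi$. Moreover

$$\dot m=O_*(\eta^2\psi^2),\qquad\dot\mu=O_*(\eta^3\psi^3),\qquad\dot w=O_*(\eta^2\psi).$$

By (13),

$$p_1-q_1=\frac d{dt}\Big(\frac m\mu\Big)U_\Phi+\frac{m\dot\mu}{\mu^2}U_{\Phi^\sharp}.$$

Hence $p_1-q_1$ and $\dot p_1$ are $O_*(C_\Phi\eta w)$, where $C_\Phi\ge1$ depends only on $\Phi$. In Stage 1, $w$ decreases, so $\mu=O(\eta w)$ and $\dot U_{\Phi'}=O_*(C_\Phi\eta w)$. Choose $\eta$, before $N$, with $C_\Phi\eta\le\nu^3$. Then throughout the cycle

$$\dot p_1,\ p_1-q_1=O_*(\nu^3w),\qquad\zeta,\ \dot\zeta,\ \dot\omega=O_*(\nu^2w). \tag{14}$$

This proves (i).

*Monotonicity.* Put $d=\dot p_1+\partial q_1$. It equals $\dot mU_{\Phi'}=O_*(\nu^3w^2)$ in Stage 1 and vanishes otherwise. Since $\partial$ is skew,

$$\langle-\Delta Dp,\Delta\bar q\rangle=\|\Delta D\zeta\|^2-\langle\Delta\bar d,\Delta\bar q_1\rangle. \tag{15}$$

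This is nonnegative if $\bar d$ vanishes at both times. So suppose $\bar d(t)\ne0$. For $|\tau-t|\le5$ we are in the part of Stage 1 where $\chi=\nu^2$. There

$$D\zeta(\tau)=\nu^2w(t)\big(\dot\xi(\tau)+O(\nu^4)\big),$$

and the error term has $\tau$-derivative $O(\nu^4)$. The first term on the right of (15) is therefore at least a constant times $\nu^4w^2(\Delta t)^2$. The second is $O(\nu^6w^2(\Delta t)^2)$. So (15) is nonnegative when $|\Delta t|\le5$.

If $|\Delta t|>5$, then $D\zeta(t)$ and $D\zeta(\tau)$ have disjoint supports. It then suffices to prove, for all $t$ and $\tau$, that

$$\langle\bar d(t),\bar q_1(t)-\bar q_1(\tau)\rangle\le\|D\zeta(t)\|^2. \tag{16}$$

Again we may assume $\bar d(t)\neq0$. Any two values of $U_{\Phi'}$ in the cycle have inner product at least $-2\nu^2$, and different cycles are orthogonal. By (14), for $t\le s\le t+\lambda(t)$,

$$\langle U_{\Phi'}(s),\bar q_1(t)-\bar q_1(\tau)\rangle\le m(s)+O(\nu^2).$$

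Since $0\le\dot m\le\nu^4w^2/(m+\nu)$ and $m\le1$, the left side of (16) is at most $\nu^4w(t)^2(1-\nu/3)$. The right side is $\nu^4w(t)^2(1+O(\nu^4))$, so (16) holds. The same estimate with $\bar q_1(\tau)$ replaced by 0 handles the pair $(0,0)$. This proves (iii). ∎

**Proof of Theorem 3.1.** *Part (a).* Identify $R^2$ with the complex plane, and let $F(x)=ix$ and $B=N_{\{0\}}$. The only solution is 0. Here $y^k=0$, the test (2) always holds, and $\alpha_k=A_k$. By (3),

$$|x^{k+1}|^2=\Big(1-\frac{\rho\theta(2-\rho\theta)}{1+A_k^2}\Big)|x^k|^2.$$

The factors are positive, and their product is positive when $\sum A_k^{-2}<\infty$.

*Part (b).* Take $p,q,\omega$ from Lemma 3.3. Let $t_{-1}$ be their initial time, and put

$$t_{k+1}=t_k+\lambda(t_k),\qquad\alpha(t)=\frac1{\varepsilon\lambda(t)},\qquad1+\delta_k=\frac{\alpha(t_k)}{\alpha(t_{k-1})}.$$

Then $t_k\to\infty$ and $\alpha(t_k)=O(h_k\log k)$. The sequence $\{\delta_k\}$ is non-increasing, since $\log\alpha$ is concave and increasing and the gaps $t_{k+1}-t_k$ decrease. We may assume $\alpha_{-1}=\alpha(t_{-1})$: multiplying $F$ and $B$ by a positive constant and dividing the step sizes by it does not change the iterates.

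*The second component.* Let $V=H_0\times L^2(R;\mathbb C)\times R$, regarded as a real Hilbert space. Define $\iota:H_0\to V$ and $K_0,K_1:V\to V$ by

$$\iota p=(p,0,0),\quad K_0(a_1,a_2,a_3)=(0,\tfrac{10}3ia_2,0),\quad K_1(a_1,a_2,a_3)=(0,a_2,-a_3).$$

Put

$$e_0=p-\bar q,\quad a_1=Dp+e_0/\alpha,\quad\sigma=\sqrt{(\omega^2-\|a_1\|^2)/2},\quad a=(a_1,\sigma e^{i\varphi}\xi,\sigma).$$

By (i), $e_0$ and $a_1$ are $O_*(\varepsilon\omega)$, while $\dot\sigma$ and $\ddot\sigma$ are $O(\varepsilon\omega)$. Also $\|a\|=\omega$ and $\langle K_1a,a\rangle=0$.

We choose the phase $\varphi$ so that $\langle\dot a,\dot a+\iota e_0-K_0a\rangle=0$. This is the quadratic equation

$$\dot\varphi^2-\tfrac{10}3\dot\varphi+1+\sigma^{-2}\big(\langle\dot a_1,\dot a_1+e_0\rangle+2\dot\sigma^2\big)=0.$$

Its last term and the derivative of that term are $O(\varepsilon^2)$. So it has a smooth root $\dot\varphi=3+O(\varepsilon^2)$ with $\ddot\varphi=O(\varepsilon^2)$. It follows that $a=O_*(\omega)$ and $\|Da\|^2=(5+O(\varepsilon))\omega^2$.

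Define

$$f=Da+\iota e_0-K_0a,\qquad\Pi=-\langle Dp,e_0\rangle-\langle Da,a\rangle.$$

Then $f=O(\omega)$ and $\langle\dot a,f\rangle=\langle\dot a,Da-\dot a\rangle=O(\lambda\omega^2)$. Also $\langle a,f\rangle=\|e_0\|^2/\alpha-\Pi\ge-\Pi$.

To estimate $\Pi$, note that

$$\langle Dp,e_0\rangle=\langle\dot p,p-q\rangle+O(\varepsilon\lambda\omega^2),$$
$$\langle Da,a\rangle=\tfrac12D(\omega^2)-\tfrac\lambda2\|Da\|^2=\omega\dot\omega-(\tfrac52+O(\varepsilon))\lambda\omega^2.$$

So (ii) gives

$$\Pi=(\kappa+\tfrac52+O(\varepsilon))\lambda\omega^2. \tag{17}$$

Below, functions without an argument are evaluated at $t$. Put $\Omega=\omega(t)\omega(\tau)\min\{1,(\Delta t)^2\}$. There are constants $c_0>0$ and $C_0\ge1$ with

$$-\langle a,K_1a(\tau)\rangle=\sigma\sigma(\tau)\big(1-\cos(\Delta\varphi)\langle\xi,\xi(\tau)\rangle\big)\ge c_0\Omega, \tag{18}$$

$$\langle a,f(\tau)\rangle\ge-C_0\Omega-\begin{cases}(\kappa+\frac52+O(\varepsilon))\lambda\omega^2,&|\Delta t|\le1,\\0,&|\Delta t|>1.\end{cases} \tag{19}$$

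For $|\Delta t|>1$, (19) follows from $\|a\|=\omega$ and $f=O(\omega)$. For $|\Delta t|\le1$, expand $a(t)$ at $\tau$ to first order and use (17) and $\lambda|\Delta t|\le\lambda^2+(\Delta t)^2$. Fix $C=C_0/c_0$, which is independent of $\varepsilon$.

*The iterates.* Let $H=H_0\times V\times V\times R$, and put $b=CK_1a-f=O(\omega)$. Define

$$x=(p,a,0,0),\quad y=(\bar q,0,b,z),\quad e=x-y,\quad v=-Dx,\quad r=(0,a,-b,-z)/\alpha,$$

where $z>0$ is chosen so that

$$\rho\theta\|e\|^2=\alpha\lambda\|v\|^2. \tag{20}$$

This is possible because $\alpha\lambda=1/\varepsilon$ and $\|v\|^2=(5+O(\varepsilon))\omega^2$. It gives $z^2=(5+O(\varepsilon))\omega^2/(\varepsilon\rho\theta)$. Also $\langle v,e\rangle=\Pi$ and $\|r\|^2=O(\varepsilon\lambda^2\omega^2)\le\varepsilon\lambda\omega^2/2$.

For arbitrary $(p,a,b,z)\in H$, define the bounded linear operator

$$M(p,a,b,z)=\big(a_1,\ (K_0+CK_1)a+b-\iota p,\ 0,\ 0\big).$$

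Its quadratic form is $\langle CK_1a+b,a\rangle$. Along our curves, the definitions of $a_1$ and $b$ give

$$Me+r=e/\alpha-v. \tag{21}$$

*The operator $F$.* Assign the vector $r(t_k)$ to the point $x(t_k)$, and the vector 0 to the points $y(t_k)$ and to the origin. We verify (11) for all pairs; this also shows that the assignment is well defined.

For two points among the $y(t_k)$ and the origin, both sides vanish. For $x(t)$ and the origin, the left side is $\varepsilon\lambda\omega^2\ge\|r\|^2$.

For $x(t)$ and $y(\tau)$, the left side is

$$-C\langle a,K_1a(\tau)\rangle+\langle a,f(\tau)\rangle+\varepsilon\lambda\big(\omega^2+\langle b,b(\tau)\rangle+zz(\tau)\big).$$

The last term equals $\varepsilon\lambda\omega^2+(5/(\rho\theta)+O(\varepsilon))\lambda\omega\omega(\tau)$. Moreover $\omega(\tau)=(1+O(\varepsilon))\omega$ when $|\Delta t|\le1$. By (12), (18) and (19), the whole expression is at least $\varepsilon\lambda\omega^2\ge\|r\|^2$.

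For $x(t)$ and $x(\tau)$ at distinct nodes, the left side is

$$-2C\langle a,K_1a(\tau)\rangle+\varepsilon\langle\Delta(\lambda a),\Delta a\rangle,$$

and its first term is at least $2\Omega$. If $|\Delta t|\le1$, the second term is $O(\varepsilon\Omega)$. So is $\|\Delta r\|^2$, because $|\Delta t|\ge\lambda(\min\{t,\tau\})$. If $|\Delta t|>1$, the second term is at least

$$\varepsilon\lambda\omega^2+\varepsilon\lambda(\tau)\omega(\tau)^2-O(\varepsilon\Omega)\ge\|\Delta r\|^2-O(\varepsilon\Omega).$$

Thus (11) holds for small $\varepsilon$. Lemma 3.2 gives a monotone Lipschitz $F$ on $H$ with $F(0)=0$, and with $F(y)=My$ and $F(x)=Mx+r$ at all nodes. By (21),

$$F(x)-F(y)=e/\alpha-v. \tag{22}$$

*The operator $B$.* The quadratic form of $M$ vanishes on the span of the points $y(t)$. So by (iii), the pairs $(y,v-My)$ at the nodes, together with $(0,0)$, form a monotone set. Let $B$ be a maximal monotone extension of this set. Then $0\in T(0)$, and (22) says that $J(x,\alpha)=y$ at each node.

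Start Algorithm 1 at $x^0=x(t_0)$. Suppose that $x^k=x(t_k)$ and $\alpha_{k-1}=\alpha(t_{k-1})$. The first trial value is $\alpha(t_k)$. By (20) and (22), the test (2) for this value reads $\Pi\ge\lambda\|v\|^2/\theta$, which holds by (12) and (17). So $\alpha_k=\alpha(t_k)$, $d^k=\alpha v$ and $\gamma_k=\lambda/\alpha$. Hence $x^{k+1}=x-\lambda v=x(t_{k+1})$.

One fixed coordinate of $x^k$ is therefore $\sigma(t_k)$. Since $\sigma$ is comparable to $\omega$ and $t_{k+1}-t_k\le1$, properties (i) and (iv) show that this coordinate has no limit. Thus $\{x^k\}$ does not converge weakly. ∎

## 4 Applications

We return to the two applications of [2].

**Example 1** Consider the convex program

$$\min\{f(x)+g(y)\mid Qx-y=0\},$$

where $f,g$ are proper closed convex functions and $Q$ is a bounded linear operator. Assume that the Lagrangian has a saddle point. The saddle points are the solutions of (1) with

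$$F(x,y,u)=(Q^*u,-u,y-Qx),\qquad B(x,y,u)=\partial f(x)\times\partial g(y)\times\{0\}.$$

Take $X=H$. Since $F$ is skew, (2) always holds, and any non-decreasing positive sequence $\{\alpha_k\}$ can be obtained by a choice of $\{\delta_k\}$. In finite dimensions, Theorem 2.1(b) gives convergence to a saddle point whenever $\sum\alpha_k^{-2}=\infty$, for example when $\alpha_k=\sqrt{(k+2)\log(k+2)}$. In Hilbert spaces, Theorem 2.1(c) gives weak convergence whenever $\alpha_k=O(\log k)$. Neither condition involves $\|Q\|$.

**Example 2** Let $C$ be a nonempty closed convex set, and consider a solvable monotone variational inequality on $C$. Then $B=N_C$ and $y^k=P_C(x^k-\alpha_kF(x^k))$. Take $X=C$ or $X=H$, and let $F$ be monotone and Lipschitz on $X$. The non-summable choice $\delta_k=1/((k+2)\log(k+2))$ gives weak convergence in every Hilbert space. In finite dimensions, $\delta_k=c/(k+1)$ gives convergence for $0\le c\le1/2$. For $X=H$ the constant $1/2$ cannot be increased, since the problem in Theorem 3.1(a) is a variational inequality.
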